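# Imitation of Consistent Estimators by Maximum Likelihood in Measure Compact Models

Claude

*Autonomous unpublished manuscript*

Peskir deduced consistency of maximum likelihood from compactness of the densities in measure and a condition on their upper oscillation. We show that the estimator can otherwise behave almost arbitrarily. Take an identifiable model on a compact metric space, with parameter in $[0,1]^d$, whose density is positive and, together with its parameter gradient, jointly continuous. Let $T_n$ be symmetric Borel estimators that converge almost surely to the true parameter at some deterministic rate, however slow, common to all parameter values. We attach an almost uniform mark to each observation so that the joint density is continuous and all of Peskir's hypotheses hold. At every parameter value, almost surely, the maximum likelihood estimator of the marked sample eventually agrees with $T_n$ to a prescribed precision $\delta_n\to0$. The rate condition is necessary. For $d\ge2$ the marked model is continuously differentiable in quadratic mean, and the marks add arbitrarily little Fisher information. We also show, on a non-compact parameter set, that consistency is not a Borel property of the model, even if Peskir's hypotheses may fail at only one limit point.

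*AMS subject classifications.* Primary 62F12. Secondary 62F10, 28A20, 03E15.
*Key words and phrases:* Maximum likelihood, control measure, upper oscillation, regular model, well-founded tree.

## 1. Measure compact models and their markings

Let $\Xi_0=\{f(\cdot,\theta)\mid\theta\in\Theta_0\}$ be a family of densities with respect to a finite measure $\nu$. Let $\Xi$ be its closure for convergence in $\nu$-measure, and let $b_\Xi(\xi,r)$ denote the balls of $\Xi$. Suppose that the observations are independent with common law $\pi=f(\cdot,\theta_0)\,\nu$. With $\nu$ as the control measure, Theorem 3 of Peskir [12] states that maximum likelihood estimators converge to $\theta_0$ almost surely under the following conditions:

- (P1) $\int|\log f(\cdot,\theta_0)|\,d\pi<\infty$.
- (P2) If $f(\cdot,\theta_n)\to f(\cdot,\theta_0)$ $\nu$-a.e., then $\theta_n\to\theta_0$.
- (P3) $\Xi$ is compact.
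- (P4) $\int\xi\,d\nu\le1$ for all $\xi\in\Xi$.
- (P5) $\sup_{\xi'\in b_\Xi(\xi,r)}\xi'\to\xi$ in $\pi$-measure as $r\downarrow0$, for all $\xi\in\Xi$.
- (P6) $\inf_{r>0}\int\sup_{\xi'\in b_\Xi(\xi,r)}\log\xi'\,d\pi<\infty$ for all $\xi\in\Xi$.

This continues the work of Wald [15] and Hoffmann-Jørgensen [7]. Its particular feature is that it separates the behaviour of the densities in measure, (P3), from their upper oscillation, (P5). We ask whether the conclusion can be strengthened, possibly after assuming much better behaviour in measure. We also ask whether (P5) can be replaced by a necessary and sufficient condition.

For a scalar parameter, regularity in quadratic mean leads to efficiency of maximum likelihood. In higher dimensions the classical theorems ask for more, see [8] and [10]. In the other direction there are examples of inconsistency [1], [6], [11], and of suboptimal rates in infinite-dimensional models [3]. The question of which estimators maximize a likelihood goes back to Gauss, and its answers are restrictive when equality is required for all samples, see [4] and [5]. For instance, a common maximizer for two samples must also be a maximizer for the pooled sample. We know of no earlier answer to the asymptotic question formulated next.

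Let $S$ be a compact metric space with a Borel probability measure $\mu$, and let $\Theta=[0,1]^d$. Let $p(\cdot,\theta)$, $\theta\in\Theta$, be $\mu$-densities of distinct laws. We assume that $p>0$ and that $p$ and $\nabla_\theta p$ are continuous on $S\times\Theta$. Let $\lambda$ be Haar probability measure on $\mathbb T=\mathbf R^d/\mathbf Z^d$, and put $E=S\times\mathbb T$ and $\nu=\mu\otimes\lambda$.

A *marking* is a continuous function $q:E\times\Theta\to(0,\infty)$ with $\int q(x,u,\theta)\,\lambda(du)=1$ for all $x$ and $\theta$. The *marked model* is

$$f(x,u,\theta)=p(x,\theta)\,q(x,u,\theta).$$

Its observations are $Y_i=(X_i,U_i)$, and the $X_i$ have exactly their original law. The map $\theta\mapsto f(\cdot,\theta)$ is continuous in the uniform norm and is a homeomorphism onto its image in $L^0(\nu)$. Since $\log f$ is bounded, every marked model satisfies (P1)–(P6) at every $\theta_0$.

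By *estimators* we mean Borel maps $T_n:S^n\to\Theta$ that are symmetric in their arguments. Given $\delta_n>0$, we say that a marking *imitates* $(T_n)$ at $\theta$ if, $P_\theta$-a.s. for all large $n$, every maximizer of $t\mapsto\prod_{i\le n}f(Y_i,t)$ lies within $\delta_n$ of $T_n(X_1,\dots,X_n)$. Section 2 determines which estimators can be imitated. Section 3 treats the question about (P5).

The idea of the construction is as follows. For each discretized sample of size $n$ we reserve a small ball of parameters near the value of $T_n$. On this ball we raise the log-density at the sample points by about $\alpha_n$. If $\alpha_n$ decreases while $n\alpha_n$ increases, then the ball of the observed sample beats the balls of both larger and smaller samples. The winning margin tends to zero, however, and later balls must be placed inside earlier ones. We prevent interference by using perturbations that have large upper oscillation but vary very little in measure.

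Three ingredients are borrowed. Raising a density on a small set containing observations is the device of [1] and [6]. A likelihood penalized on a countable grid is used in [2]. Lemma 1 refines the classical proof that points have zero $W^{1,d}$-capacity when $d\ge2$.

## 2. Imitation theorem

Two lemmas precede the theorem. A *bump* is a smooth function $\mathbb T\to[0,1]$ that is a non-increasing function of the distance to $0$ and vanishes at distances at least $1/4$.

**Lemma 1.**

*Let $\rho_n$ and $\kappa_n$ be positive sequences tending to zero. There is a positive sequence $e_n\to0$ with $\rho_n=o(e_n^2)$ and the following property. For every ball $B\subset\mathbf R^d$, every $k\ge1$ and every $\eta>0$ there is a function*

$$b(u,t)=\chi(t)\Big(1-\prod_{j=1}^k\big(1-\beta_j(N_j(u+t))\big)\Big),\tag{2.1}$$

*where $\chi:\mathbf R^d\to[0,1]$ is smooth and supported in $B$, the $\beta_j$ are bumps and the $N_j$ are positive integers, such that:*

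(i) *For any $u_1,\dots,u_k\in\mathbb T$ there is $t\in B$ with $b(u_j,t)=1$ for all $j$.*

(ii) *$\|b(\cdot,t)\|_1\le\eta$ and $\|b(\cdot,t)-b(\cdot,t')\|_1\le\eta|t-t'|^{1/2}$ for all $t,t'$. If $d\ge2$, then also $\|\nabla_tb(\cdot,t)\|_d\le\eta$.*

(iii) *$\lambda\{|b(\cdot,t)-b(\cdot,t')|>\eta e_n\}\le\eta\kappa_n$ whenever $n\ge1$ and $|t-t'|\le3\rho_n$.*

**Proof.** Put $w_1=1/4$. Given $w_l$, choose $0<w_{l+1}\le w_l/2$ smaller than $\kappa_n^2$ for each of the finitely many $n$ with $\rho_n^{1/2}>w_l$. Then for each $n$ at most one index $l$ satisfies $\kappa_n^2<w_l<\rho_n^{1/2}$. Let $l(n)$ be the least $l$ with $w_l<\rho_n^{1/2}$, and put

$$e_n^2=\rho_n^{1/2}+1/l(n).$$

Fix a smooth radially non-increasing function $\sigma$ equal to $1$ on $\{|u|\le1/2\}$ and to $0$ on $\{|u|\ge1\}$. For positive integers $N$ and $R$ define

$$\beta(u)=\frac1R\sum_{R<l\le2R}\sigma(u/w_l),\qquad v(u)=\beta(Nu).$$

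The map $u\mapsto Nu$ preserves $\lambda$, so $\lambda\{v\ne0\}\to0$ as $R\to\infty$. The gradients of the summands are carried by disjoint annuli and have equal $L^d$-norms. Hence $\|\nabla v\|_d=CNR^{1/d-1}$, which tends to zero for fixed $N$ if $d\ge2$. In every dimension,

$$\|v(\cdot+h)-v\|_1\le\min(2\|v\|_1,\,CN|h|)\le(2CN\|v\|_1)^{1/2}|h|^{1/2}.$$

Now let $|h|\le3\rho_n$ and consider $v(u+h)-v(u)$. The terms with $w_l\ge\rho_n^{1/2}$ contribute at most $CN\rho_n^{1/2}$. A term with $\kappa_n^2<w_l<\rho_n^{1/2}$, if present, has $l=l(n)\le2R$ and contributes at most $2/l(n)$. The remaining terms vanish outside a set of measure $C\kappa_n^2$. Thus, for all $R$,

$$\lambda\{|v(\cdot+h)-v|>CNe_n^2\}\le C\kappa_n^2.$$

Fix $N$ and $\eta'>0$. The last bound gives (iii) for $v(u+t)$, with $\eta'$ in place of $\eta$, for all $n$ beyond a threshold independent of $R$. For the other $n$ it holds when $R$ is large, since the support of $v$ is then small. So for large $R$ the function $v(u+t)$ satisfies (ii) and (iii) with $\eta'$, and $\lambda\{v\neq0\}\le\eta'$.

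Take $\chi=1$ on a ball of radius $r_0$. For $j=1,\dots,k$ choose first $N_j\ge4\sqrt d/r_{j-1}$, then $R_j$ and $v_j$ as above, and put $r_j=w_{2R_j}/(2N_j)$. Whatever $u_j$ is, every ball of radius $r_{j-1}$ contains a ball of radius $r_j$ on which $v_j(u_j+\cdot)=1$. This proves (i). Finally,

$$|b(u,t)-b(u,t')|\le\sum_j|v_j(u+t)-v_j(u+t')|+|\chi(t)-\chi(t')|\,1\{\max\nolimits_jv_j(u+t)>0\},$$

and the analogous bound holds for the gradient. The last term is carried by a set of measure at most $k\eta'$, and it is $o(e_n)$ when $|t-t'|\le3\rho_n$. Hence (ii) and (iii) hold if $\eta'$ is small enough. □

A *bracket of size $r$* is a set of functions $\{g\mid g_1\le g\le g_2\}$ with $\int(g_2-g_1)\,d\nu\le r$.

**Lemma 2.**

*Let $\mathcal W$ and $\Phi$ be finite sets of measurable functions from $E$ to $[0,1]$, the members of $\Phi$ having disjoint supports. Let $b$ have the form (2.1) with $k=n$. For $0<r\le1$ the functions*

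$$w\,(\varphi_1+\dots+\varphi_n)\,b(\cdot,t),\qquad w\in\mathcal W,\quad\varphi_j\in\Phi\text{ distinct},\quad t\in\mathbf R^d,$$

*are covered by at most $|\mathcal W|(Cn/r)^{Cn}$ brackets of size $r$, where $C$ depends only on $d$.*

**Proof.** Put $s=r/(2n+1)$. At most $2/s$ members of $\Phi$ have integral above $s/2$, and each gets its own bracket. The others can be split into at most $2/s+1$ groups of total integral at most $s$, and each group lies between $0$ and its sum.

A bump is a mixture of indicators of concentric balls. Enlarging and shrinking these balls shows that its translates are covered by $(C/s)^d$ brackets of size $s$. Composition with $u\mapsto Nu$ preserves sizes. The constants $\chi(t)$ need at most $2/s$ brackets.

For fixed $w$ our function is non-decreasing and $1$-Lipschitz in each of these $2n+1$ ingredients, once the sum is truncated at $1$. Combining their brackets proves the claim. □

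**Theorem 3.**

*In the setting of section 1, let $T_n$ be estimators, let $\rho_n\to0$, and let $\delta_n>0$ and $\varepsilon>0$. There is a marking $q$ with $|q-1|\le\varepsilon$ such that for every $\theta_0\in\Theta$, $P_{\theta_0}$-a.s. for all large $n$,*

$$|T_n-\theta_0|\le\rho_n\ \Longrightarrow\ |\hat\theta_n-T_n|<\delta_n\ \text{ for every maximizer }\hat\theta_n\text{ of the marked likelihood.}$$

*If $d\ge2$, then moreover $\theta\mapsto q(\cdot,\theta)$ is continuously differentiable into $L^d(\nu)$, and $\|\nabla_\theta q(\cdot,\theta)\|_d\le\varepsilon$ for all $\theta$.*

**Proof.** Assume that $\varepsilon\le1/2$. Let $C_0\ge1$ bound $|\nabla_\theta\log p|$ and $|\log(wp)|$ for $1/2\le w\le3/2$. Constants $C$ depend only on the original model.

*Step 1: Choice of scales.* Let $K(\theta,t)$ be the Kullback–Leibler divergence of $p(\cdot,\theta)$ from $p(\cdot,t)$. It is continuous, and positive off the diagonal. Enlarging $\rho_n$ and reducing $\delta_n$, we may assume that $\delta_n\le\rho_n$ and

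$$K(\theta,t)\le n^{-1/4}\ \Longrightarrow\ |\theta-t|\le\rho_n.\tag{2.2}$$

Put $\Gamma_k=\Theta\cap2^{-k}\mathbf Z^d$. For a dyadic point $t$ let $c(t)$ be the least $k\ge0$ with $t\in\Gamma_k$. Choose pairwise disjoint finite sets $Z_n$ of non-dyadic interior points of $\Theta$ such that every point of $\Theta$ is at distance less than $\delta_n/3$ from $Z_n$.

Let $J(m)$ be the largest $J\ge0$ with

$$\sum_{n\le J}(2n+\log|Z_n|)\le m^{1/4},\tag{2.3}$$

and let $M(n)$ be the largest $m$ with $J(m)<n$. Then $J(m)\uparrow\infty$, $J(m)<m$ and $M(n)\ge n$. Also $n>J(m)$ is equivalent to $m\le M(n)$.

Apply Lemma 1 with $\kappa_n=2^{-n}/(M(n)|Z_n||\Gamma_n|)$ to obtain $e_n$, and put

$$\bar e_n=3C_0\rho_n+2e_n,\qquad a_m=m^{-1/8}+2\sup_{n>J(m)}(\bar e_n+n^{-1/4}),\qquad\alpha_m=\frac1m\sum_{k\le m}a_k.$$

Both $a_m$ and $\alpha_m$ decrease to zero. We have

$$\bar e_n+n^{-1/4}\le a_m/2\quad\text{for }n>J(m),\qquad\text{and hence}\qquad\bar e_n+n^{-1/4}\le\alpha_n,\tag{2.4}$$

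$$\alpha_m-\alpha_{m+1}=\frac1{m(m+1)}\sum_{k\le m}(a_k-a_{m+1})\ge C^{-1}m^{-9/8}.\tag{2.5}$$

Choose increasing integers $F(m)\ge2C_0m$ with $\alpha_{F(m)}\le2^{-m}$. Let $O_n\subset\Theta$ be a closed neighbourhood of $Z_n$, so small that $O_n$ misses $\Gamma_{F(M(n))}$ and misses $O_{n'}$ for $n<n'\le F(M(n))$. Each $O_n$ is subject to finitely many constraints, so this is possible. For every $m$ we obtain:

(2.6) The sets $O_n$ with $J(m)<n\le F(m)$ are pairwise disjoint, and no $O_n$ with $n>J(m)$ meets $\Gamma_{F(m)}$.

If $O_n$ meets $O_{n'}$ and $n<n'$, then $\alpha_{n'}\le\alpha_{F(n)}\le2^{-n}$. Therefore

$$\sum_{n>k}\alpha_n1_{O_n}\le\alpha_k+2^{-k}.\tag{2.7}$$

*Step 2: Construction of the marking.* Fix $n_0$ with $4(\alpha_{n_0}+2^{-n_0})\le\varepsilon$, and put $q_n=1$ for $0\le n\le n_0$. For $n>n_0$ we shall put $q_n=q_{n-1}+\Delta_n$, where $\Delta_n$ is continuous, has integral zero in $u$, and satisfies $|\Delta_n|\le4\alpha_n1_{O_n}(\theta)$. By (2.7), the $q_n$ are then markings within $\varepsilon$ of $1$, and they converge uniformly to a marking $q$. Write $\ell_n=\log(pq_n)$ and $\zeta_n=M(n)^{-2}$.

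Suppose that $q_{n-1}$ is given, and regard $T_n$ as a function on $E^n$. By Lusin's theorem it is continuous on a symmetric compact set $D_n$ with $\nu^n(E^n\setminus D_n)\le(2e^{C_0})^{-n}$. Choose finitely many disjoint compact subsets of $E$, called *cells of level $n$*, such that:

(a) On each cell, $\ell_{n-1}(\cdot,t)$ oscillates by at most $\zeta_n$, for every $t$.

(b) If $y,y'\in D_n$, and $y_i,y_i'$ share a cell for each $i$, then $|T_n(y)-T_n(y')|\le\delta_n/3$.

(c) With probability at least $1-2^{-n}$, a sample of size $M(n)$ from any $\nu$-density bounded by $e^{C_0}$ falls into $M(n)$ distinct cells.

To obtain them, partition $E$ into Borel sets of small diameter, hence of small measure, and pass to compact subsets of nearly the same measure. For each cell $Q$ take a continuous $\varphi_Q:E\to[0,1]$ equal to $1$ on $Q$, these functions having disjoint supports.

Call $y\in D_n$ *admissible* if its coordinates lie in $n$ distinct cells and the function $\sum_i\ell_{n-1}(y_i,t)-c(t)$ on the dyadic points has a maximizer $\tau$ with

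$$c(\tau)\le n^{3/4},\qquad|\tau-T_n(y)|\le2\rho_n.$$

A *label of level $n$* is a set $A$ of $n$ cells occupied by some admissible point. For each label fix one such point $y$, a corresponding maximizer $\tau_A$, and $z_A\in Z_n$ with $|z_A-T_n(y)|<\delta_n/3$. Then $\tau_A\in\Gamma_n$ and $|z_A-\tau_A|\le3\rho_n$. Let $H_A$ be the truncation to $[0,2\alpha_n]$ of

$$\ell_{n-1}(\cdot,\tau_A)-\ell_{n-1}(\cdot,z_A)+\alpha_n-c(\tau_A)/n,\tag{2.8}$$

and put

$$\psi_A=q_{n-1}(\cdot,z_A)\,(e^{H_A}-1)\sum_{Q\in A}\varphi_Q.$$

Since $\alpha_n\le1/8$, we have $0\le\psi_A\le4\alpha_n\le1$.

Choose disjoint closed balls $B_A\subset O_n$ of equal radius such that every $\theta\in B_A$ satisfies

$$|\theta-z_A|\le\min(\zeta_n,\delta_n/3),\qquad\sup_E|q_{n-1}(\cdot,\theta)-q_{n-1}(\cdot,z_A)|\le\zeta_n.$$

Apply Lemma 1 to one ball of this radius, with $k=n$ and $\eta=\eta_n=2^{-n-2}\zeta_n$. Let $b_A$ be the translate in $t$ of the resulting function that is supported in $B_A$. Define

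$$\Delta_n(x,u,\theta)=\sum_A\Big(\psi_A(x,u)b_A(u,\theta)-\int\psi_A(x,v)b_A(v,\theta)\,\lambda(dv)\Big).$$

This has the properties required above.

For $\theta\in B_A$ and $y=(x,u)$, the value $q_n(y,\theta)$ differs from $q_{n-1}(y,z_A)+\psi_A(y)b_A(u,\theta)$ by at most $2\zeta_n$. Hence, if $y$ lies in a cell $Q$,

$$\ell_n(y,\theta)\le\ell_{n-1}(y,z_A)+1_{\{Q\in A\}}H_A(y)+C\zeta_n.\tag{2.9}$$

If $b_A(u,\theta)=1$, then the reverse inequality holds with $-C\zeta_n$ in place of $C\zeta_n$.

At most two labels contribute to $\Delta_n(\cdot,t)-\Delta_n(\cdot,t')$, and $\sum\eta_n\le1/4$. So Lemma 1 (ii) gives

$$\|q(\cdot,t)-q(\cdot,t')\|_1\le|t-t'|^{1/2}.\tag{2.10}$$

Let $k$ be so large that $3\rho_k\le e_k^2$, and let $|t-t'|\le3\rho_k$. By Lemma 1 (ii) and (iii), we have $|\Delta_n(\cdot,t)-\Delta_n(\cdot,t')|\le4\eta_ne_k$ outside a set of measure $2\eta_n\kappa_k$. Summing over $n<k$ and taking logarithms, we get

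$$\nu\{|\ell_{k-1}(\cdot,t)-\ell_{k-1}(\cdot,t')|>\bar e_k\}\le\kappa_k.\tag{2.11}$$

Each $\nabla_\theta\Delta_n$ is continuous, and for $d\ge2$ its $L^d(\nu)$-norm is at most $8\alpha_n\eta_n\le2\varepsilon\eta_n$. Termwise differentiation proves the last assertion of the theorem.

*Step 3: Typical samples.* Fix $\theta_0$ and let the $Y_i$ have density $f(\cdot,\theta_0)\le e^{C_0}$. By (c), (2.11), the choices of $D_n$ and $\kappa_n$, and the Borel–Cantelli lemma, almost surely for all large $n$:

(2.12) $(Y_1,\dots,Y_n)\in D_n$, and $Y_1,\dots,Y_{M(n)}$ lie in distinct cells of level $n$.

(2.13) $|\ell_{n-1}(Y_i,z)-\ell_{n-1}(Y_i,t)|\le\bar e_n$ whenever $i\le M(n)$, $z\in Z_n$, $t\in\Gamma_n$ and $|z-t|\le3\rho_n$.

By (2.4) and (2.13), the truncation of (2.8) has no effect at these $Y_i$.

From now on $m$ is the sample size and $J=J(m)$. For large $m$, (2.12) and (2.13) hold for all $n>J$, and $m\le M(n)$ for all such $n$. Write $L_j(t)=\sum_{i\le m}\ell_j(Y_i,t)$.

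The factor $q_{n-1}(\cdot,z_A)(e^{H_A}-1)$ depends on $A$ only through $(z_A,\tau_A)\in Z_n\times\Gamma_n$. Apply Lemma 2 with $r=1/m$ to each level $n\le J$. Subtracting the integral in $u$ at most doubles the size of a bracket, and $\log p$ is Lipschitz in the parameter. By (2.3), the class $\{\ell_J(\cdot,t)\mid t\in\Theta\}$ is therefore covered by $\exp(Cm^{1/4}\log m)$ uniformly bounded brackets of size $Cm^{-1/3}$. Hoeffding's inequality and the Borel–Cantelli lemma give, almost surely for large $m$,

$$\sup_t|L_J(t)-m\,\mathsf E\,\ell_J(Y_1,t)|\le Cm^{2/3}.\tag{2.14}$$

By (2.6), all $L_j$ with $j\ge J$ coincide on $\Gamma_{F(m)}$. A dyadic point with $c(t)>2C_0m$ cannot maximize $L_j-c$. Hence

$$W=\max_{t\text{ dyadic}}\big(L_j(t)-c(t)\big)$$

and its set of maximizers do not depend on $j\ge J$.

Put $I=\mathsf E\log f(Y_1,\theta_0)$. Take a dyadic $t_0$ with $c(t_0)\le\lceil\log_2m\rceil$ and $|t_0-\theta_0|\le\sqrt d/m$. Then $q_J(\cdot,t_0)=q(\cdot,t_0)$ by (2.6), so (2.10) and (2.14) yield $W\ge mI-Cm^{2/3}$. On the other hand, Jensen's inequality in $u$ gives $\mathsf E\,\ell_J(Y_1,t)\le I-K(\theta_0,t)$. Therefore

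$$L_J(t)\le W+Cm^{2/3}-mK(\theta_0,t)\qquad\text{for all }t\in\Theta.\tag{2.15}$$

In particular, for large $m$ a maximizer $\tau$ of $L_J-c$ satisfies $c(\tau)+mK(\theta_0,\tau)\le m^{3/4}$. By (2.2), $|\tau-\theta_0|\le\rho_m$.

Suppose now that $|T_m-\theta_0|\le\rho_m$. Then the sample is admissible, and its cells form a label $A^*$ of level $m$. By (b) and symmetry, every point of $B_{A^*}$ is at distance less than $\delta_m$ from $T_m$. It remains to show that the likelihood is maximized only in $B_{A^*}$.

*Step 4: Comparison of likelihoods.* Let $L$ be the log-likelihood of $f$. By (2.7), $|L-L_{F(m)}|\le C/m$. Also $m\zeta_n\le1/m$ for $n>J$.

Lemma 1 (i) provides $\theta^*\in B_{A^*}$ with $b_{A^*}(U_i,\theta^*)=1$ for all $i\le m$. By (a),

$$L_{m-1}(\tau_{A^*})-c(\tau_{A^*})\ge W-2m\zeta_m.$$

Thus (2.6), (2.8) and the reverse of (2.9) give

$$L(\theta^*)\ge W+m\alpha_m-C/m.\tag{2.16}$$

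We claim that, for large $m$,

$$L(\theta)\le W+m\alpha_m-C^{-1}m^{-1/8}\qquad\text{for all }\theta\notin B_{A^*}.\tag{2.17}$$

If $\theta$ lies in no ball $B_A$ of a level in $(J,F(m)]$, then $L_{F(m)}(\theta)=L_J(\theta)$. The claim then follows from (2.15), because $m\alpha_m\ge m^{7/8}$.

Otherwise $\theta$ lies in exactly one such ball $B_A$, of level $n$ say. Let $j$ be the number of points $Y_1,\dots,Y_m$ in the cells of $A$. By (2.12), $j\le\min(m,n)$. Write $\tau=\tau_A$ and $c=c(\tau)\le n^{3/4}$. From (2.6), (2.8), (2.9) and (2.13) we obtain $L(\theta)\le V+C/m$, where

$$V=L_J(\tau)+j(\alpha_n-c/n)+(m-j)\bar e_n.$$

By the definition of $W$, we have $L_J(\tau)\le W+c$. There are three cases.

*Case $n\le m$.* Since $A\ne A^*$, we have $j<m$. Moreover $c(1-j/n)\le(m-j)n^{-1/4}$ and $j\alpha_n\le a_1+\dots+a_j$. By (2.4),

$$V\le W+a_1+\dots+a_j+(m-j)a_m/2\le W+m\alpha_m-a_m/2.$$

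*Case $m<n\le2m$.* By (2.4), $\bar e_n\le\alpha_n-c/n$. Using (2.5), we get

$$V\le W+c+m(\alpha_n-c/n)\le W+m\alpha_m-(n-m)\big(C^{-1}m^{-1/8}-m^{-1/4}\big).$$

*Case $n>2m$.* By (2.4), (2.15) and (2.5),

$$V\le L_J(\tau)+m\alpha_{2m}\le W+Cm^{2/3}+m\alpha_m-C^{-1}m^{7/8}.$$

In each case (2.17) follows for large $m$. Together with (2.16) this proves the theorem. □

**Corollary 4.**

*In the setting of section 1, let $T_n$ be estimators and let $0<\delta_n\to0$.*

(i) *Some marking imitates $(T_n)$ at every $\theta$ if and only if there is a sequence $\rho_n\to0$ such that, for every $\theta$, eventually $|T_n-\theta|\le\rho_n$ $P_\theta$-a.s.*

(ii) *Let $\Lambda$ be a Borel probability measure on $\Theta$. Some marking imitates $(T_n)$ at $\Lambda$-almost every $\theta$ if and only if $(T_n)$ is strongly consistent at $\Lambda$-almost every $\theta$.*

*In both cases the marking can be given the additional properties in Theorem 3.*

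**Proof.** In a marked model the functions $\log f(\cdot,t)$ form a compact subset of $C(E)$, and the divergences are at least $K(\theta,t)$. Hoeffding's inequality on a finite net therefore gives integers $n_1<n_2<\cdots$ with the following property. For every $\theta$, with probability at least $1-2^{-k}$, all maximizers at all times $n\ge n_k$ are within $1/k$ of $\theta$. By the Borel–Cantelli lemma the maximizers have the common rate $\rho_n=1/k$ for $n_k\le n<n_{k+1}$. This proves both necessity statements.

Sufficiency in (i) is Theorem 3. In (ii), we have $|T_n-\theta|\to0$ almost surely under the joint law $\Lambda(d\theta)P_\theta$. The same diagonal choice gives a rate valid for $\Lambda$-almost every $\theta$, and Theorem 3 applies. □

**Remark 5.** Let $d\ge2$. Since $f$ is continuous and bounded away from zero, Theorem 3 makes $\theta\mapsto\sqrt{f(\cdot,\theta)}$ continuously differentiable in $L^2(\nu)$. The scores of $p$ and $q$ are orthogonal, so the marks add only $O(\varepsilon^2)$ to the Fisher information.

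The exponent $d$ is best possible. Suppose that the Fisher information $I_p$ of $p$ is nonsingular on $\Theta$, and that a marking is Lipschitz into $L^r(\nu)$ with $r>d$ and $r\ge2$. Kolmogorov's chaining estimate bounds the $L^r$-norm of the oscillation of $f$ on a parameter ball of radius $h$ by $Ch$. A Hellinger ball of radius $\delta\ge h$ is then covered by $(C\delta/h)^d$ Hellinger brackets of size $h$. By [14, section 3.4.1], maximum likelihood is $\sqrt n$-consistent, so slower estimators cannot be imitated with precision $1/n$. For the same reason differentiability in quadratic mean with a continuous derivative cannot be required in Theorem 3 when $d=1$.

**Example 6.** The Cauchy location-scale family over a compact rectangle fits section 1, with $S=\mathbf R\cup\{\infty\}$ and $\mu$ the standard Cauchy law. It therefore has a regular marked version in which maximum likelihood eventually returns the sample median and half the interquartile range to within $e^{-n}$, at every interior parameter value.

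Limit laws can also be prescribed. Suppose that $I_p$ is nonsingular, and let $\tilde\theta_n$ be the lexicographically smallest maximum likelihood estimator for $p$. It is efficient at interior points [13, Theorem 5.39]. Include in each $X_i$ an independent uniform variable on the circle. Given any law $Q$ on $\mathbf R^d$, a suitable Borel function $\xi_n$ of the sum of these $n$ variables has law $Q$. For $r_n\to\infty$ let $T_n$ be the projection onto $\Theta$ of

$$\tilde\theta_n+r_n^{-1}\xi_n1\{|\xi_n|\le r_n^{1/2}\}.$$

Apply Corollary 4 (i) with $\delta_n=1/n$. At every interior $\theta$, the law of $r_n(\hat\theta_n-\theta)$ tends to $Q$ if $r_n=o(\sqrt n)$, and to $N(0,I_p(\theta)^{-1})*Q$ if $r_n=\sqrt n$.

## 3. Non-existence of a Borel criterion

We turn to the hypotheses. Let $\nu$ now be Lebesgue measure on $[0,2]$, and let $\Theta_0=[0,1]\cup\{2,3,\dots\}$. Let $\mathcal M$ be the Polish space of jointly continuous families of densities on $[0,2]\times\Theta_0$, with locally uniform convergence.

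A criterion built by countable operations from integrals of envelopes over fixed parameter sets defines a Borel subset of $\mathcal M$. The next theorem rules out every such replacement for (P5) as a necessary and sufficient condition. It uses the fact that the trees on $\mathbf N$ with no infinite branch form a non-Borel set in the space of all trees [9, Theorem 27.1].

**Theorem 7.**

*There is a continuous map $\mathcal T\mapsto f_{\mathcal T}$ from the trees on $\mathbf N$ into $\mathcal M$ such that:*

(i) *At every $\theta_0$, each $f_{\mathcal T}$ satisfies (P1)–(P6), except possibly (P5) at the single point $\xi=0$.*

(ii) *Maximum likelihood is strongly consistent at every $\theta_0$ if and only if $\mathcal T$ has no infinite branch.*

*Hence no Borel subset of $\mathcal M$ characterizes consistency among the models described in (i).*

**Proof.** For $\theta\in[0,1]$ let $p(x,\theta)$ be the density proportional to $x(1-x)e^{\theta x}1_{[0,1]}(x)$. Its mean $m(\theta)$ is strictly increasing. The maximal log-likelihood over $[0,1]$ exceeds the log-likelihood at $t$ by $n\Psi(\bar X_n,t)$, where $\bar X_n$ is the sample mean and $\Psi$ is continuous. For $0<t<1$ we have $\Psi(v,t)=0$ exactly when $v=m(t)$.

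Number the finite sequences $s$ of natural numbers by distinct integers $i(s)\ge1$. We construct open intervals $V_s$ recursively, starting from $V_\emptyset=(m(0),m(1))$. Let $m(t_s)$ be the midpoint of $V_s$. Choose $0<a_s\le2^{-i(s)}$ so small that

$$P_\theta\{\Psi(\bar X_n,t_s)\le a_s\text{ for some }n\ge1\}\le2^{-i(s)}\qquad\text{if }m(\theta)\notin V_s.\tag{3.1}$$

This is possible because $\{\Psi(\cdot,t_s)\le a\}$ shrinks to $m(t_s)$ as $a\downarrow0$. Hoeffding's inequality handles large $n$, and the finitely many remaining $\bar X_n$ have uniformly bounded densities.

Next take a non-degenerate compact interval $V_s'\subset V_s\cap\{\Psi(\cdot,t_s)<a_s\}$, and $n_s\ge i(s)$ with

$$P_\theta\{\Psi(\bar X_{n_s},t_s)<a_s\}\ge1-2^{-i(s)}\qquad\text{if }m(\theta)\in V_s'.\tag{3.2}$$

Assign pairwise disjoint open subintervals of $V'_s$ to the immediate successors of $s$.

For each $s$ take a finite family of continuous functions $\varphi:[0,2]\to[0,1]$ such that any $n_s$ points lie in $\{\varphi=1\}$ for one of them. We may require that each support has measure at most $2^{-i(s)}$ and that $\int e^{a_s}p(\cdot,t_s)\varphi\,d\nu\le1/2$. Number all pairs $(s,\varphi)$ by $k\ge2$, and let $w_k$ be continuous densities with disjoint supports in $(1,2)$. Put $f_{\mathcal T}(\cdot,\theta)=p(\cdot,\theta)$ for $\theta\in[0,1]$, and

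$$f_{\mathcal T}(\cdot,k)=1_{\{s\in\mathcal T\}}\,e^{a_s}p(\cdot,t_s)\,\varphi+c_kw_k,$$

where $c_k\in[1/2,1]$ makes the integral equal to one. Each such density depends on only one coordinate of $\mathcal T$, so the map is continuous.

We have $f_{\mathcal T}(\cdot,k)\to0$ in measure as $k\to\infty$. Thus $\Xi$ consists of the curve $p$, a sequence of isolated points, and their limit $0$. On the support of any one density the whole family is bounded. This gives (i).

If $\theta_0=k\ge2$, then some observation falls where $w_k>0$, and from then on $k$ is the only maximizer.

Let $\theta_0\in[0,1]$, and suppose that $\mathcal T$ has no infinite branch. The sequences $s$ with $m(\theta_0)\in V_s$ form a chain, so only finitely many of them lie in $\mathcal T$. By (3.1) and the Borel–Cantelli lemma, only finitely many $k$ ever reach the maximal likelihood over $[0,1]$. Each of these eventually has likelihood zero. So the maximizer is eventually that of the exponential family $p$, and it converges to $\theta_0$.

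If $\mathcal T$ has an infinite branch, then the intervals $V'_s$ along it have a common point $m(\theta_0)$. By (3.2), almost surely for all but finitely many $s$ on the branch, some $k\ge2$ has larger likelihood at time $n_s$ than every point of $[0,1]$. Consistency therefore fails at $\theta_0$. □
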